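# Stability of Mean–Covariance Ambiguity Sets on Convex Bodies: A Characterization of Ellipsoids That Begins in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ambiguity set of all probability distributions on a convex body $\Xi\subset\mathbb R^k$ with prescribed mean and covariance. This set is known to vary continuously with the moments under a Slater condition. We ask for which $\Xi$ it is continuous, under the Kantorovich metric, at all feasible moments. For $k\ge5$ we prove that this happens if and only if $\Xi$ is an ellipsoid. No smoothness or symmetry is assumed. The bound on the dimension is sharp: in dimensions three and four we construct convex bodies with this property that have no elliptical plane section, and in the plane the property is equivalent to strict convexity. Consequently, for $k\ge5$, ellipsoids are the only convex bodies on which every distributionally robust problem with a compact decision set, a continuous loss and continuous, feasible, decision dependent mean and covariance has an optimal solution.

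**Key words.** Distributionally robust optimization, decision dependent moments, Slater condition, stable convex sets, characterization of ellipsoids

## 1 Introduction

This paper concerns the minimax problem

$$
(P_{\mathbf u})\qquad \min_{x\in X}\ \max_{P\in\mathcal P(\mathbf u(x))}\mathbb E_P[f(x,\xi)]. \tag{1.1}
$$

Here $X\subset\mathbb R^n$ is nonempty and compact, $f$ is continuous, and $\xi$ takes values in a *convex body* $\Xi\subset\mathbb R^k$, that is, a compact convex set with nonempty interior. With $m(\xi):=(\xi,\xi\xi^T)$, the ambiguity set is

$$
\mathcal P(u):=\{P\in\mathscr P(\Xi):\ \mathbb E_P[m(\xi)]=u\}. \tag{1.2}
$$

Thus $u=(\mu,\Sigma+\mu\mu^T)$ prescribes the mean $\mu$ and the covariance $\Sigma$. The set (1.2) is nonempty exactly when $u$ belongs to $U:=\operatorname{conv}m(\Xi)$. The continuous map $\mathbf u:X\to U$ describes how the decision affects the moments.

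Zhang, Xu and Zhang [17] developed a stability theory for distributionally robust optimization (DRO) with decision dependent moment conditions. It rests on a Hoffman lemma that needs a Slater condition, which for (1.2) reads $u\in\operatorname{int}U$. Related error bounds under such conditions appear in [15, 7]. In a decision dependent model the boundary of $U$ is hard to ignore. The worst-case expectation of a fixed loss is concave in $u$, so a minimizer who can influence $u$ is drawn towards the boundary. On the support $\mathbb R^k$, singular covariances cause no difficulty, because affine maps can be used to adjust the moments (see [10] and (F3) below). These maps do not preserve a bounded support. This suggests the following question.

*For which support sets is $\mathcal P(\cdot)$ continuous on all of $U$?*

We call such supports *stable*. Continuity must be understood in the weak topology, since $\mathcal P(m(\xi))=\{\delta_\xi\}$ rules out continuity in total variation.

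The abstract form of the question is classical. Vesterstrøm [16] and O'Brien [11] relate openness of the barycentre map of a compact convex set to openness of its midpoint map. Papadopoulou [12] gives criteria in terms of faces, which Rodman et al. [14] apply to maximum entropy inference. The faces of moment cones are studied by di Dio and Schmüdgen [4]. These results do not identify the stable supports, and to our knowledge that problem has not been considered.

We show that the answer depends on the dimension.

- For $k\le2$, a convex body is stable if and only if it is strictly convex (Lemma 2.1 and Proposition 2.1).
- For $k=3,4$, strict convexity is not sufficient (Example 3.1), but there are stable bodies other than ellipsoids (Theorem 4.1).
- For $k\ge5$, a convex body is stable if and only if it is an ellipsoid (Theorem 3.1).

The threshold comes from conics that touch a plane section of $\Xi$ at six or more points. Stability forces such a conic to extend to a quadric touching all nearby sections. For $k\ge5$, a topological obstruction produces these conics and carries a single quadric around the whole body. For $k=4$ they can be avoided. The Euler class computation that we use comes from topological proofs of the two-dimensional Dvoretzky theorem, due to Gromov, Milman and Makeev; we follow Burago, Ivanov and Tabachnikov [3, Section 4].

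Section 2 contains the elementary criteria for stability. Sections 3 and 4 prove the two main theorems. Section 5 draws the consequences for (1.1) and treats other moment conditions.

Throughout, $\mathscr P(\Xi)$ is the set of Borel probability measures on $\Xi$, and $U(S):=\operatorname{conv}m(S)$. A *quadratic* is a real polynomial of degree at most two, so the affine functions of $u$ are the expectations of quadratics. A *flat* is an affine subspace, and a *plane* is a two-dimensional flat. A set of points is *independent* if evaluations at these points are linearly independent functionals on quadratics. A measure supported on a given independent set is determined by its moments.

## 2 Stability of the ambiguity set

### 2.1 Kantorovich metric

Let $d_K(P,P')$ be the supremum of $\mathbb E_P[g]-\mathbb E_{P'}[g]$ over 1-Lipschitz functions $g$. It metrizes weak convergence on $\mathscr P(\Xi)$.

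**Definition 2.1** The body $\Xi$ is *stable* if $\mathcal P(\cdot)$ is continuous on $U$ in the Hausdorff distance induced by $d_K$.

The graph of $\mathcal P$ is compact. Hence continuity at $u$ is equivalent to the following property: whenever $u_N\to u$ in $U$ and $P\in\mathcal P(u)$, there are $P_N\in\mathcal P(u_N)$ with $P_N\to P$. It is automatic if $\mathcal P(u)$ is a singleton. We will use three simple facts.

**(F1)** The support of every $P\in\mathcal P(u)$ has affine hull $\mu+\operatorname{range}\Sigma$.

**(F2)** Let $P\in\mathcal P(u)$ and $u_N=(1-\epsilon_N)u+\epsilon_Nu_N'$, where $u_N'\in U$ and $\epsilon_N\to0^+$. For any $P_N'\in\mathcal P(u_N')$, the measures $(1-\epsilon_N)P+\epsilon_NP_N'\in\mathcal P(u_N)$ tend to $P$.

**(F3)** A bounded random vector with moments $u$ can be written as $\xi=\mu+\Sigma^{1/2}W$, where $W$ is bounded and centred with identity covariance. (Use independent signs on $\ker\Sigma$.) If $u_N\to u$, then $\xi_N:=\mu_N+\Sigma_N^{1/2}W$ has moments $u_N$ and tends to $\xi$ uniformly.

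**Lemma 2.1** *A stable body is strictly convex.*

**Proof.** Suppose that $\partial\Xi$ contains a maximal segment $[a,b]$, with midpoint $c$. Let $E$ be a plane through this segment and an interior point. Choose $a_N\to a$ in $\partial\Xi\cap E$, off the line $ab$. The line $a_Nc$ meets $\Xi$ exactly in $[a_N,c]$, so $\frac12(\delta_{a_N}+\delta_c)$ is the only measure on $\Xi$ with its moments. Its limit $\frac12(\delta_a+\delta_c)$ has the same moments as $\frac9{10}\delta_{a+(b-a)/6}+\frac1{10}\delta_b$, which therefore cannot be approximated. ■

### 2.2 Contact sets

**Definition 2.2** Let $A$ be a flat meeting $\operatorname{int}\Xi$. A *contact quadratic* on $A$ is a quadratic $q$ that is nonnegative on $\Xi\cap A$ but not on all of $A$. Its *contact set* is $Z(q):=\{\xi\in\Xi\cap A:q(\xi)=0\}$.

A local minimum of a quadratic is global, so $Z(q)\subset\partial\Xi$. If $\Xi$ is strictly convex, no three contact points are collinear. Any five or fewer contact points in a plane are then independent, because each is missed by a pair of lines through the others. Note also that a nonzero quadratic that is nonnegative on $\Xi\cap A$, and whose zeros affinely span $A$, is a contact quadratic.

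**Lemma 2.2 (Reduction to contact sets)** *Let $\Xi$ be strictly convex. If $\mathcal P$ is discontinuous at $u$, then all members of $\mathcal P(u)$ are supported on one contact set. In particular, $\Xi$ is stable if all its contact sets are independent.*

**Proof.** Discontinuity implies $\Sigma\ne0$, so $\mu\in\operatorname{int}\Xi$. Let $A=\mu+\operatorname{range}\Sigma$. If $u$ is on the relative boundary of $U(\Xi\cap A)$, a supporting hyperplane gives a nonzero quadratic $q\ge0$ on $\Xi\cap A$ with zero expectation. By (F1) it is a contact quadratic, as required.

Suppose instead that $u$ is in the relative interior, and let $P\in\mathcal P(u)$. Put $T_\theta\xi=\mu+\theta(\xi-\mu)$. As $\theta\uparrow1$, the moments of $T_\theta^{-1}P$ tend to $u$ within the affine hull of $U(\Xi\cap A)$. By (F2), they are also the moments of measures $P_\theta\to P$ on $\Xi$. The measures $T_\theta P_\theta\in\mathcal P(u)$ tend to $P$ and have compact support in $\operatorname{int}\Xi$. Applying (F3) to them proves continuity at $u$. ■

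**Proposition 2.1** *Strictly convex bodies in the plane are stable. Ellipsoids are stable in every dimension.*

**Proof.** In the plane, by Lemma 2.2, we may assume that $\mathcal P(u)$ has two members supported on a contact set $Z(q)$. Their average has at least six support points, and every quadratic vanishing at these points is a multiple of $q$. Hence $U(Z(q))$ is a facet of $U$ with $u$ in its relative interior. Near $u$ the set $U$ is a half-space, and (F2) applies (compare [14, Corollary 4.4]).

For ellipsoids we adapt the pairing argument of Sturm and Zhang [9]. Let $\Xi$ be the unit ball and $q=1-\|\xi\|^2$. Given $P\in\mathcal P(u)$ and $u_N\to u$, let $R_N$ be the law of $\xi_N$ in (F3). Then $\mathbb E_{R_N}[q]\ge0$. If $R_N$ is not supported on $\Xi$, the measure

$$
\frac1{\mathbb E_{R_N}[q_+]}\iint_{q(y)>0>q(z)}\big(q(y)\delta_z-q(z)\delta_y\big)\,R_N(dy)R_N(dz)
$$

is dominated by $R_N$ and agrees with it outside $\Xi$. So $R_N$ is a mixture of a distribution on $\Xi$ and of two-point distributions $\pi$ that have one interior atom and satisfy $\mathbb E_\pi[q]=0$.

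The mean of $\pi$ lies in $\Xi$ by Jensen's inequality. Replace $\pi$ by the distribution $\pi'$ with the same mean on the two points where its line meets the sphere. Since also $\mathbb E_{\pi'}[q]=0$, all moments are preserved, and we obtain $P_N\in\mathcal P(u_N)$. Any limit of such pairs $(\pi,\pi')$ as $N\to\infty$ consists of two measures with equal means on the intersection of one line with the sphere. These coincide. By compactness $\sup d_K(\pi,\pi')\to0$, so $P_N\to P$. ■

## 3 Stable supports in dimension five and higher

### 3.1 Conics with six contact points

**Proposition 3.1 (Extension to a quadric)** *Let $\Xi$ be stable, $k\ge3$, and let $q_0$ be a contact quadratic on a plane $E_0$ with at least six contact points. Then $q_0$ extends to a quadratic $Q$ on $\mathbb R^k$ such that the following hold for every sequence of planes $E_N\to E_0$.*

*(i) For large $N$, $Q|_{E_N}$ is a contact quadratic, and each point of $Z(q_0)$ is a limit of points of $Z(Q|_{E_N})$.*

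*(ii) If $q_N$ are contact quadratics on $E_N$ and five distinct points of $Z(q_0)$ are limits of points of $Z(q_N)$, then $q_N$ is a multiple of $Q|_{E_N}$ for large $N$.*

**Proof.** Write $\xi=(y,t)\in\mathbb R^2\times\mathbb R^{k-2}$, with $E_0=\{t=0\}$, $0\in\operatorname{int}\Xi$ and $q_0(0)=1$. Nearby planes are graphs of small affine maps $\ell:\mathbb R^2\to\mathbb R^{k-2}$. Let $K_\ell=\{y:(y,\ell(y))\in\Xi\}$. Since $\Xi$ contains a ball about $0$, convexity gives $(1-C\|\ell-\ell'\|)K_\ell\subset K_{\ell'}$. Thus $K_\ell$ is Lipschitz in $\ell$ for the Hausdorff distance. Constants $C$ may change from line to line. The proof has four steps.

*Step 1.* Fix distinct $a_1,\dots,a_5\in Z(q_0)$. Let $q,q'$ be quadratics with $q(0)=q'(0)=1$ that are nonnegative on $K_\ell,K_{\ell'}$ respectively. Assume that they have zeros $b_i\in K_\ell$ and $b_i'\in K_{\ell'}$ sufficiently close to $a_i$. We claim that

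$$
\|q-q'\|\le C\delta,\qquad \delta:=\|\ell-\ell'\|. \tag{3.3}
$$

Evaluations at $0,a_1,\dots,a_5$ form a basis of the dual of the space of quadratics. This remains true, with uniform bounds, for nearby points. Hence $q$ and $q'$ have bounded coefficients, and so $q(b_i')\ge-C\delta$ and $q'(b_i)\ge-C\delta$. Moreover, there are numbers $w_i\in[\frac12,2]$ and $s$ such that

$$
\sum_i p(b_i')=\sum_iw_i\,p(b_i)+s\,p(0)\quad\text{for all quadratics }p.
$$

Taking $p=q$ gives $s\ge-C\delta$. Taking $p=q'$ gives $\sum_iw_iq'(b_i)=-s\le C\delta$. Therefore $|q'(b_i)|\le C\delta$ for each $i$, which proves (3.3).

*Step 2.* Let $P_0$ be a probability measure with support $Z(q_0)$. Its planar moments lie on the boundary of the five-dimensional convex body $U(K_0)$. Choose boundary points of $U(K_\ell)$ that tend to them as $\ell\to0$, and nonzero supporting quadratics $q_\ell\ge0$ on $K_\ell$ at these points.

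Lift these moments to the graph of $\ell$. By stability and (F1), they are represented by measures on that graph which tend to $P_0$. These measures are supported on zeros of $q_\ell$. Thus every point of $Z(q_0)$ is a limit of zeros of $q_\ell$ in $K_\ell$.

For small $\ell$, it follows that $q_\ell$ is a contact quadratic with at least six contact points. Normalize it by $q_\ell(0)=1$. By (3.3), $\ell\mapsto q_\ell$ is Lipschitz. By (3.3) with $\ell=\ell'$, it has the uniqueness property in (ii). It remains to show that the $q_\ell$ are positive multiples of restrictions of one quadratic.

*Step 3.* By Rademacher's theorem, $q_\ell$ is differentiable at almost every $\ell$. Fix such an $\ell$ and $v\in\mathbb R^{k-2}$. For a real affine function $\eta$ on $\mathbb R^2$, let $D(\eta)$ be the derivative of $q_\ell$ in the direction $\eta v$. We show that

$$
D(\eta)=\eta L+\lambda(\eta)\,q_\ell \tag{3.4}
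$$

for some affine function $L$ and some linear functional $\lambda$.

Let $b_1,\dots,b_6$ be contact points of $q_\ell$. If $\eta(b_i)=0$, then $b_i\in K_{\ell+s\eta v}$ for all $s$. So $s\mapsto q_{\ell+s\eta v}(b_i)$ has a minimum at $0$, and

$$
\eta(b_i)=0\ \Longrightarrow\ D(\eta)(b_i)=0. \tag{3.5}
$$

No three of the $b_i$ are collinear, so the conic $q_\ell=0$ is nondegenerate. Choose a basis $\eta_0,\eta_1,\eta_2$ of the affine functions with $q_\ell=\pm(\eta_0\eta_2-\eta_1^2)$ and $\eta_0(b_i)\ne0$ for all $i$. Write $D(\eta_j)$ as a quadratic form in this basis and substitute $(1,s,s^2)$. This gives a polynomial $p_j(s)$ of degree at most four.

The six numbers $s_i=\eta_1(b_i)/\eta_0(b_i)$ are distinct, and $\eta_{j+1}-s_i\eta_j$ vanishes at $b_i$ for $j=0,1$. By (3.5), the polynomial $p_{j+1}(s)-sp_j(s)$ has six roots. Its degree is at most five, so it is zero. Hence $p_j=s^jp_0$ and $\deg p_0\le2$. Let $L$ be the affine function that becomes $p_0$ under the substitution. Then $D(\eta_j)-\eta_jL$ vanishes on the conic, which proves (3.4).

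*Step 4.* We remove $\lambda$ by rescaling. Take affinely independent interior points $y_1=0,y_2,y_3$ of $K_0$, with barycentric coordinates $\beta_1,\beta_2,\beta_3$. Write $\ell=\sum_j\beta_jt_j$, with each $t_j$ in a small ball, and put $\gamma_i=\log q_\ell(y_i)$. By (3.4), for $i\ne j$ the derivative of $\gamma_i$ with respect to $t_j$ in direction $v$ equals $\lambda(\beta_j)$ almost everywhere.

Since $\gamma_1=0$, we get $\lambda(\beta_2)=\lambda(\beta_3)=0$. The $\gamma_i$ are Lipschitz, so $\gamma_2$ is independent of $t_3$, $\gamma_3$ is independent of $t_2$, and $\gamma_2-\gamma_3$ is independent of $t_1$. Consequently

$$
\phi:=\gamma_2(t_1,t_2)-\gamma_2(0,t_2)=\gamma_3(t_1,t_3)-\gamma_3(0,t_3)
$$

depends only on $t_1$, and its derivative in direction $v$ is $\lambda(\beta_1)$. The derivative of $\hat q_\ell:=e^{-\phi}q_\ell$ in any direction $\eta v$ is therefore divisible by $\eta$, almost everywhere.

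For fixed $y$, the directions $\eta v$ with $\eta(y)=0$ span all variations that preserve $\ell(y)$. Hence $\hat q_\ell(y)$ depends only on $y$ and $\ell(y)$. Near the origin we obtain a continuous function $Q$ with $\hat q_\ell(y)=Q(y,\ell(y))$. It is quadratic along all lines near the origin whose directions $w$ lie in a certain open set. So $\partial_w^3Q=0$ as a distribution for those $w$, and by polarization all third derivatives vanish. Thus $Q$ is a quadratic near the origin, and the polynomial identity $\hat q_\ell(y)=Q(y,\ell(y))$ extends to all $y$. ■

**Example 3.1** For $k\ge3$, the strictly convex body $\{(y,t)\in\mathbb R^2\times\mathbb R^{k-2}:\|y\|^2+\|t\|^4\le1\}$ is not stable. Otherwise part (ii), applied to the planes $t=\text{const}$, would give $Q=c(t)(1-\|y\|^2-\|t\|^4)$ for small $t$. The coefficient of $y_1^2$ forces $c\equiv1$, and then $Q$ is not a quadratic.

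### 3.2 Characterization of ellipsoids

**Theorem 3.1 (Stable supports for $k\ge5$)** *A convex body in $\mathbb R^k$, $k\ge5$, is stable if and only if it is an ellipsoid.*

**Proof.** Ellipsoids are stable by Proposition 2.1. Conversely, let $\Xi$ be stable, and hence strictly convex.

*Step 1.* Let $\mathbb G$ be the Grassmannian of oriented two-dimensional linear subspaces of $\mathbb R^k$. For $p=(o,\Pi)\in\operatorname{int}\Xi\times\mathbb G$, let $u(p)\in U$ have mean $o$ and covariance $\sigma I_\Pi$. Here $I_\Pi$ is the orthogonal projection onto $\Pi$, and $\sigma$ is as large as possible.

Small positive values of $\sigma$ are realized by uniform distributions on discs, so they give relative interior points of $U(\Xi\cap(o+\Pi))$. Thus $u(p)$ is the point where a ray through the interior leaves a continuously varying convex body. It is therefore continuous in $p$. A supporting hyperplane at $u(p)$ gives a contact quadratic $q_p$ on $o+\Pi$ whose contact set supports every member of $\mathcal P(u(p))$.

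Regard the planes $\Pi$ as the fibres of a Hermitian line bundle $\mathcal L$, and put $z=\xi-o\in\Pi$. The sets

$$
\big\{\big(\mathbb E_P[z^{\otimes3}],\mathbb E_P[z^{\otimes4}],\mathbb E_P[z^{\otimes5}]\big):P\in\mathcal P(u(p))\big\}
$$

are compact and convex, and by stability they vary continuously. Their points of least norm form a continuous section of $\mathcal V=\mathcal L^3\oplus\mathcal L^4\oplus\mathcal L^5$. Let $Y$ be its zero set.

For $p\in Y$, identify $\Pi$ with $\mathbb C$. Some $P_p\in\mathcal P(u(p))$ satisfies $\mathbb E_{P_p}[z^j]=0$ for $j=1,\dots,5$, the first two equations coming from the mean and the covariance. As $P_p\ne\delta_o$, the Vandermonde determinant shows that $P_p$ has at least six support points. Proposition 3.1 therefore extends $q_p$ to a quadratic $Q_p$.

*Step 2.* We show that $Q_p$ is locally constant on $Y$ up to a scalar factor. Suppose that $p_N\to p$ in $Y$ and that no $Q_{p_N}$ is proportional to $Q_p$. By stability, five fixed support points of $P_p$ are limits of points of $Z(q_{p_N})$.

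Nonproportional polynomials have nonproportional restrictions to a dense set of planes. By Proposition 3.1(i) at $p_N$, we can thus perturb the plane of $p_N$ to a plane $E_N$ such that:

- $E_N$ tends to the plane of $p$;
- $Q_{p_N}|_{E_N}$ is a contact quadratic, and the five points are limits of its contact points;
- $Q_{p_N}|_{E_N}$ is not a multiple of $Q_p|_{E_N}$.

This contradicts Proposition 3.1(ii) at $p$.

*Step 3.* The manifold $\mathbb G$ is a smooth complex quadric of dimension $k-2$ in $\mathbb{CP}^{k-1}$, and $c_1(\mathcal L)$ is the hyperplane class up to sign. Since $k-2\ge3$, the Euler class

$$
e(\mathcal V)=60\,c_1(\mathcal L)^3\in H^6(\mathbb G;\mathbb R)
$$

is nonzero.

Let $B\subset\operatorname{int}\Xi$ be nonempty, compact and convex, and put $M=B\times\mathbb G$. By Step 2, $Y\cap M$ is a finite disjoint union of compact sets $Y_j$, on each of which $Q_p$ is constant up to scale. The Euler class vanishes on $M\setminus Y$, so it comes from

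$$
H^6(M,M\setminus Y)=\bigoplus_jH^6(M,M\setminus Y_j).
$$

Hence, for some $j$, a nonzero class in $H^6(M)$ vanishes on $M\setminus Y_j$. Every slice $\{o\}\times\mathbb G$ is a deformation retract of $M$, so $Y_j$ meets every slice. We have found one nonzero quadratic $Q_B$ such that every $o\in B$ is the mean of a probability measure on $\Xi\cap\{Q_B=0\}$.

*Step 4.* Exhaust $\operatorname{int}\Xi$ by increasing sets $B_N$ of this kind. Normalize $Q_{B_N}$ and pass to a limit $Q\ne0$. Given $\xi\in\partial\Xi$, choose $o_N\in B_N$ with $o_N\to\xi$. The corresponding measures tend to $\delta_\xi$, because $\xi$ is an extreme point. Hence $Q(\xi)=0$.

After a change of sign, $Q(o)>0$ at some interior point $o$. On each line through $o$, $Q$ vanishes at both ends of the chord, so it is strictly concave on that line and nonnegative exactly on the chord. Therefore $\Xi=\{Q\ge0\}$ is an ellipsoid. ■

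## 4 Stable supports in dimensions three and four

We construct bodies in $\mathbb R^4$ all of whose contact sets are independent. They are small sublevel sets of generic sextics. Genericity deals directly with contact sets in $\mathbb R^4$ itself. Sections come in continuous families, so for them we need uniform bounds on the number of contact points.

### 4.1 A generic sextic

Let $\Phi(\xi)=\xi\cdot\xi+h_3(\xi)+\dots+h_6(\xi)$, where $h_j$ is a real form of degree $j$ on $\mathbb R^4$. The dot product is extended bilinearly to $\mathbb C^4$. For a real orthonormal triple $(e_1,e_2,e_3)$, put $\nu=(e_1+ie_2)/2$ and

$$
\xi=\zeta(\nu+\tau e_3+\omega\bar\nu),\qquad\text{so that}\quad \xi\cdot\xi=\zeta^2(\tau^2+\omega).
$$

Near $(\zeta,\tau,\omega)=0$, the equation $\zeta^{-2}\Phi=0$ has a unique holomorphic solution $\omega=-\tau^2-\rho(\zeta,\tau)$. On this surface,

$$
e_3\cdot\xi=\zeta\tau,\qquad \xi\cdot\xi=-\zeta^2\rho,\qquad \rho=\sum_{j\ge3}\zeta^{j-2}\rho_j(\tau). \tag{4.6}
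$$

Here $\rho_j(\tau)$ equals $h_j(\nu+\tau e_3-\tau^2\bar\nu)$ plus terms involving only $h_3,\dots,h_{j-1}$. For real $\kappa\ne0$, let $\varphi_\kappa(\zeta)$ be the value of $\tau\mapsto\tau^2-\kappa\rho(\zeta,\tau)$ at its critical point near $0$.

**Lemma 4.1** *The forms $h_j$ can be chosen so that, for every orthonormal triple:*

*(a) $h_3(\nu),h_4(\nu),h_5(\nu)$ are not all zero;*

*(b) if $\rho_3(0)=\rho_3'(0)=0$, then $\rho_3''(0)\ne0$ and $\rho_4(0)\ne0$;*

*(c) for every real $\kappa\ne0$, $\varphi_\kappa$ vanishes to order at most four at $0$.*

**Proof.** Put $w=(e_1-ie_2)\cdot\xi$, $w^*=(e_1+ie_2)\cdot\xi$ and $t=e_3\cdot\xi$. For $c\in\mathbb C$ and $l<j$, the real form $(cw^{j-l}+\bar c\,(w^*)^{j-l})t^l$ takes the value $c\tau^l+O(\tau^{2j-l})$ at $\nu+\tau e_3-\tau^2\bar\nu$. So the complex numbers $h_3(\nu),\dots,h_6(\nu),\rho_3'(0),\rho_3''(0)$ can be prescribed independently.

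For a fixed triple, failure of (a) or (b) therefore has real codimension six in the space of forms. Both conditions are invariant under rotation of $(e_1,e_2)$, and triples modulo this rotation form a five-dimensional manifold.

The critical point defining $\varphi_\kappa$ is $O(\zeta)$. Hence the coefficient of $\zeta^{j-2}$ in $\varphi_\kappa$ is $-\kappa h_j(\nu)$ plus a polynomial in $\kappa$, the triple and $h_3,\dots,h_{j-1}$. For a fixed triple and fixed $\kappa$, failure of (c) thus has codimension eight, while there are seven parameters. All these sets are semialgebraic, so the unsuitable forms lie in a set of positive codimension. ■

Fix such a $\Phi$, and a closed ball $B_0\subset\mathbb R^4$ about $0$ on which its Hessian is positive definite. For a real polynomial $F$ of degree at most six, close to $\Phi$ and with $F(0)<0$, put

$$
\Xi_F:=\{\xi\in B_0:F(\xi)\le0\}.
$$

This is a smooth strictly convex body, and it shrinks to $\{0\}$ as $F\to\Phi$.

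### 4.2 The number of contact points

We recall some facts about Milnor fibres [8, Chapters 2 and 5]. Let $G:\mathbb C^3\to\mathbb C^2$ be a polynomial map defining a complete intersection curve $G=0$ with an isolated singularity at $p$ and with $b$ local branches. Fix a sufficiently small ball $B$ about $p$. For maps $G'$ of bounded degree close enough to $G$, the curve $G'=0$ is smooth near $\partial B$. If $0$ is a regular value of $G'$ on $B$, then $\{G'=0\}\cap B$ is a connected oriented surface with $b$ boundary circles, whose topological type does not depend on $G'$. This is the Milnor fibre. Its genus $g$ and Euler characteristic $\chi$ satisfy

$$
g=(2-b-\chi)/2. \tag{4.7}
$$

The next lemma is a local form of Harnack's inequality, in the spirit of Risler [13].

**Lemma 4.2** *Suppose also that $G$ and $p$ are real, and that $p$ is the only real zero of $G$ in $B$. Then $b\ge2$. Let $G'=(F',q')$ be real and close enough to $G$, with $dF'\ne0$ on $\{F'=0\}\cap B$. If $q'\ge0$ on the real part of this surface, then $q'$ has at most $g+1$ zeros on that real part.*

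**Proof.** Complex conjugation reverses the orientation of a Milnor fibre defined by real equations, and has no fixed point on its boundary. It therefore exchanges the boundary circles in pairs, so $b\ge2$. It also extends to the closed surface obtained by attaching discs. By the Harnack–Klein theorem [5], an orientation reversing involution of a connected closed surface of genus $g$ has at most $g+1$ fixed circles.

The zeros in question are singular points of the curve $G'=0$. Its singular set in $B$ is analytic and avoids $\partial B$, so it is finite. For small generic $\epsilon>0$, the Milnor fibre $\{F'=0,\ q'=\epsilon\}\cap B$ has a separate real oval near each zero. The bound follows. ■

**Proposition 4.1 (Contact points of sections)** *If $F$ is close enough to $\Phi$ and $F(0)<0$, then contact quadratics of $\Xi_F$ have at most five contact points on planes and at most seven on hyperplanes.*

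**Proof.** Suppose that one of the bounds fails for polynomials $F_N\to\Phi$, flats $A_N$ and contact quadratics $q_N$. Along a subsequence, $A_N$ tends to a linear subspace $A$. Identify $A_N$ with $A$ by isometries tending to the identity. After normalization we may assume $q_N\to q\ne0$. The contact points tend to $0$, so $q(0)=0$.

*Step 1: planes.* Let $\Pi$ be a plane through $0$, and let $p$ be a nonzero quadratic on $\Pi$ with $p(0)=0$. The complex intersection multiplicity at $0$ satisfies

$$
I_0(\Phi|_\Pi,p)\le10. \tag{4.8}
$$

Indeed, the tangents of $\Phi|_\Pi=0$ are the nonreal lines $\mathbb C\nu$ and $\mathbb C\bar\nu$. So the multiplicity is $2$ if $\nabla p(0)\ne0$, and it is $4$ if $p$ is a quadratic form not proportional to $\xi\cdot\xi$. In the remaining case it is twice the order of $\Phi(\zeta\nu)$ at $\zeta=0$, and that order is at most five by Lemma 4.1(a).

If $A$ is a plane, conservation of intersection numbers now shows that $F_N=0$ and $q_N=0$ meet near $0$ with total multiplicity at most ten. Each contact point contributes at least two, so there are at most five.

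*Step 2: hyperplanes, with $q$ not a multiple of the square of a linear form.* The only complex critical point of $F_N|_{A_N}$ near $0$ is its real minimum, where its value is negative. So the surfaces $F_N=0$ in these hyperplanes are smooth near $0$. By Lemma 4.2, it suffices to show that $(\Phi|_A,q)$ defines an isolated singularity with $g\le6$.

Blow up the origin in the surface $\Phi|_A=0$. The result is smooth, and the exceptional curve is the conic $\Gamma=\{\xi\cdot\xi=0\}\cong\mathbb{CP}^1$, which has no real points. Every point of $\Gamma$ is $[\nu]$ for some orthonormal basis of $A$, and $(\zeta,\tau)$ are local coordinates there. Write $q=\zeta^d\tilde q$, where $d$ is the order of $q$ along $\Gamma$. Let $r$ be the number of distinct zeros of $\tilde q$ on $\Gamma$.

We will see that each zero is simple or double. At a double zero the Morse lemma gives $\tilde q=\tilde\tau^2+\varphi(\zeta)$, and we will see that $c=\operatorname{ord}\varphi$ is finite. The singularity is then isolated, $b\ge r$, and

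$$
\chi=d(2-r)-\sum_{\text{double zeros}}(d+c). \tag{4.9}
$$

This is A'Campo's method [1], applied to the Milnor fibre $\{\Phi=0,\ q=\epsilon\}$. Away from the zeros, the fibre covers $\Gamma$ with $d$ sheets. Near a simple zero it is an annulus. Near a double zero it is $\tilde\tau^2=\epsilon\zeta^{-d}-\varphi(\zeta)$, a double cover of an annulus with $d+c$ branch points.

There are four cases.

1. $\nabla q(0)\ne0$. Then $d=1$ and there are two simple zeros. So $\chi=0$ and $g=0$.
2. $q$ is a quadratic form with distinct eigenvalues. A multiple zero at $[\nu]$ would make $\nu$ an eigenvector, so $e_1,e_2$ would share an eigenvalue. Hence $d=2$, $r=4$, $\chi=-4$ and $g=1$.
3. $q$ is a multiple of $(e_3\cdot\xi)^2+\kappa\,\xi\cdot\xi$ with $\kappa\ne0$. By (4.6), $d=2$ and $\tilde q$ is a multiple of $\tau^2-\kappa\rho$. There are two double zeros, each with $c\le4$ by Lemma 4.1(c). So $\chi\ge-12$ and $g\le6$.
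4. $q$ is a multiple of $\xi\cdot\xi$. Then $d=3$ and $\tilde q$ is a multiple of $\rho_3(\tau)+\zeta\rho_4(\tau)+\cdots$. There are six zeros counted with multiplicity, in conjugate pairs. By Lemma 4.1(b), each is simple or is double with $c=1$. So $(r,\chi)$ is $(6,-12)$ or $(4,-14)$, and (4.7) gives $g\le6$.

*Step 3: hyperplanes, with $q=\alpha t^2$ in orthonormal coordinates $(y,t)\in\mathbb R^2\times\mathbb R$.* Complete the square:

$$
q_N=\alpha_N(t-\ell_N(y))^2+\epsilon_N^2\,p_N(y),\qquad \|p_N\|=1.
$$

Here $\alpha_N\to\alpha\ne0$, $\ell_N\to0$ and $\epsilon_N\to0$. We have $\epsilon_N\neq0$, since a contact quadratic takes both signs. We may assume $p_N\to p\ne0$. After the substitution $t=\ell_N(y)+\epsilon_Ns$, the maps $(F_N,\epsilon_N^{-2}q_N)$ tend to

$$
G(y,s)=\big(\Phi(y,0),\ \alpha s^2+p(y)\big).
$$

The contact points approach the real points $(0,s)$ with $\alpha s^2+p(0)=0$.

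If $p(0)\ne0$, there are at most two such points. Each is an ordinary node, with $g=0$, so Lemma 4.2 allows at most two contact points. If $p(0)=0$, there is one such point, and it is an isolated singularity by (4.8). Its Milnor fibre is a double cover of the annulus $\Phi(y,0)=\epsilon$ with at most ten branch points. So $\chi\ge-10$ and $g\le5$, and there are at most six contact points. Every case contradicts our supposition. ■

### 4.3 Independence of the contact sets

**Theorem 4.1 (Stable supports for $k=3,4$)** *For almost every real polynomial $F$ of degree at most six that is close enough to $\Phi$ and satisfies $F(0)<0$, the body $\Xi_F\subset\mathbb R^4$ is stable. So is each of its hyperplane sections through an interior point. None of these bodies has an elliptical plane section.*

**Proof.** The boundary of an elliptical section would be an infinite contact set, which Proposition 4.1 excludes. By Lemma 2.2, it remains to prove that all contact sets are independent.

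*Step 1.* Contact sets on lines and planes are independent, since they have at most two and five points. Let $Z$ be a contact set on a hyperplane. It has at most seven points. At most five are coplanar, because the restriction of the quadratic to a plane spanned by contact points is again a contact quadratic.

Fix $z\in Z$. A linear subspace of dimension $j$ then contains at most $2j$ of the vectors $z'-z$, $z'\in Z\setminus\{z\}$. By Horn's theorem [6], a finite family of vectors with this property splits into two linearly independent families. For each family, some affine function vanishes at the corresponding points $z'$ but not at $z$. The product of the two functions vanishes on $Z\setminus\{z\}$ but not at $z$. So $Z$ is independent.

*Step 2.* Let $q$ be a contact quadratic on $\mathbb R^4$ and $z\in Z(q)$. Then $\nabla q(z)\ne0$. Otherwise $q$ would be a quadratic form in $\xi-z$ that is nonnegative on the tangent half-space, and hence everywhere.

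If $Z(q)$ is dependent, it contains a minimal dependent set $\{z_1,\dots,z_r\}$, with $r\le16$, and

$$
F(z_i)=q(z_i)=0,\qquad \nabla q(z_i)=\sigma_i\nabla F(z_i)\ne0 \tag{4.10}
$$

for some scalars $\sigma_i$. The tuples $(F,q,z_1,\dots,z_r)$ satisfying (4.10), with $\{z_i\}$ minimal dependent, form a semialgebraic set, and hence a finite union of smooth manifolds.

Differentiating the first two equations shows that every tangent vector to one of these manifolds satisfies $\dot q(z_i)=\sigma_i\dot F(z_i)$. If $(\lambda_i)$ is a dependence among the evaluations on quadratics, then

$$
\sum_i\lambda_i\sigma_i\dot F(z_i)=0.
$$

This is a nontrivial condition on $\dot F$. Indeed, for $j\ne i$, minimality gives a quadratic that is nonzero at $z_i$ and vanishes at the points other than $z_i,z_j$. Multiplying by a suitable affine function gives a cubic that vanishes at all the points except $z_i$.

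The projection of each manifold onto the space of polynomials $F$ is therefore nowhere a submersion. By Sard's theorem its image has measure zero. ■

## 5 Applications

### 5.1 Optimal values and optimal solutions

Let $\vartheta(\mathbf u)$ and $\mathbb S(\mathbf u)$ be the infimum and the solution set of (1.1). The parameter $\mathbf u$ ranges over the continuous maps $X\to U$, with the uniform metric.

**Theorem 5.1 (Well-posedness of the DRO problem)** *For a convex body $\Xi\subset\mathbb R^k$, the following are equivalent:*

*(a) $\Xi$ is stable;*

*(b) $\vartheta$ is continuous for all $X$ and $f$ as in (1.1);*

*(c) $\mathbb S(\mathbf u)\ne\emptyset$ for all $X$, $f$ and $\mathbf u$ as in (1.1).*

*They imply that $\mathbb S$ is outer semicontinuous. For $k\ge5$ they hold exactly for ellipsoids. If $\Xi$ is not stable, then (b) and (c) already fail with $X=[0,1]$ and $f(x,\xi)=c(x)+g(\xi)$, where $g$ is a polynomial that is convex on $\Xi$.*

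**Proof.** Under (a), two applications of Berge's maximum theorem [2] give (b), (c) and the outer semicontinuity of $\mathbb S$.

Suppose that (a) fails. By compactness there are $u_N\to u$ such that $\mathcal P(u_N)$ converges to a compact convex proper subset of $\mathcal P(u)$. Separation and polynomial approximation give a polynomial $g$ for which $v(u'):=\max_{P\in\mathcal P(u')}\mathbb E_P[g]$ satisfies $\lim_Nv(u_N)<v(u)$. Adding a large multiple of $\|\xi\|^2$ preserves this inequality and makes $g$ convex on $\Xi$. The constant maps $\mathbf u\equiv u_N$ then violate (b).

Next let $\mathbf u(0)=u$ and $\mathbf u(1/N)=u_N$, with affine interpolation in between. Then $\gamma:=\liminf_{x\downarrow0}v(\mathbf u(x))<v(u)$. Choose a continuous $c$ with $c(0)=0$ and

$$
c(x)>\sup_{0<s\le x}\big(\gamma-v(\mathbf u(s))\big)_+\qquad(x>0).
$$

This is possible because the right-hand side is bounded, nondecreasing and tends to $0$ as $x\downarrow0$. The objective $c(x)+v(\mathbf u(x))$ exceeds $\gamma$ everywhere and has infimum $\gamma$. So (c) fails. The statement for $k\ge5$ is Theorem 3.1. ■

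### 5.2 Other moment conditions

The threshold at dimension five disappears if the covariance is only bounded from above, as in [17, Section 5.1], or if higher moments are prescribed.

**Proposition 5.1** *Let $\Xi\subset\mathbb R^k$ be a convex body, $k\ge2$. Continuity is understood as in Definition 2.1.*

*(i) The set $\{P\in\mathscr P(\Xi):\mathbb E_P[\xi]=\mu,\ \operatorname{Cov}_P(\xi)\preceq\Sigma\}$ is continuous in $(\mu,\Sigma)$, over all $\mu\in\Xi$ and $\Sigma\succeq0$, if and only if $\Xi$ is strictly convex.*

*(ii) If all moments up to an order $d\ge3$ are prescribed, the ambiguity set is discontinuous at some feasible moment vector.*

**Proof.** Part (i). Let $\Xi$ be strictly convex. For $\mu\in\partial\Xi$ the set is a singleton. For interior $\mu$, write a member as the law of $\mu+\Sigma^{1/2}W$, with $W$ bounded and centred and $\operatorname{Cov}W\preceq I$. For fixed $\theta<1$, the law of $\mu_N+\theta\Sigma_N^{1/2}W$ is feasible when $(\mu_N,\Sigma_N)$ is close to $(\mu,\Sigma)$. Letting $\theta\uparrow1$ gives continuity.

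Conversely, suppose that $[\mu-w,\mu+w]\subset\partial\Xi$ with $w\ne0$. Take $w_N\to w$ transversal to a supporting hyperplane at $\mu$. For $\Sigma_N=w_Nw_N^T$ the set is $\{\delta_\mu\}$, whereas for $ww^T$ it contains $\frac12(\delta_{\mu-w}+\delta_{\mu+w})$.

Part (ii). Let $D_{ab}(\xi)$ be the squared distance from $\xi$ to the line $ab$. For $d=3$, take two exposed points $a,b$, and affine functions $T_a,T_b\ge0$ on $\Xi$ that vanish there only at $a$ and $b$ respectively. Let $c\in\Xi$ tend to $(a+b)/2$ from outside the line $ab$. For $d\ge4$, take $j=\lfloor d/2\rfloor$ collinear interior points $a_1,\dots,a_j$, and let $c$ tend to a further interior point of their line from outside it. The respective polynomials

$$
D_{ac}T_b+D_{bc}T_a,\qquad D_{a_1a_2}\|\xi-c\|^2+\prod_iD_{a_ic}
$$

have degree at most $d$, are nonnegative on $\Xi$, and vanish there only at the chosen points. So the uniform distribution on these points is determined by its moments.

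Its limit lies on a chord. A nonzero polynomial on that chord which is nonnegative and vanishes on the limiting support has degree greater than $d$. The limiting moments are thus interior to the moment set of the chord, and they have more than one representing measure. Continuity fails there. ■
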